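# SYNTHESIS OF BOOLEAN PROGRAMS OF IN-DEGREE $k$ FROM $O(2^k\log n)$ JACOBIANS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The paper considers a synchronous Boolean program with $n$ variables, each updated by a function of at most $k$ variables, where $k$ is known. The program is to be recovered from its error-free outputs and discrete Jacobians at states selected in advance. Charney, Cohen and Rizk showed that it suffices for these states to display every pattern on every $k-1$ variables, and stated that this is also necessary. The best known general bound for such sets of states is $O(k2^k\log n)$. It is shown here that the condition is not necessary and that $\lceil 2^{k+2}\ln(2en/k)\rceil$ Jacobians suffice. A random set of $O(2^k\log n)$ states is then described from which, with high probability, every such program can be rebuilt in time polynomial in $n$ and $2^k$. Finally, the same guarantee is obtained with $O(k2^k\log n)$ individual *I-O* pairs.

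## 1. INTRODUCTION

We study programs made of $n$ simultaneous assignments $x_i'\leftarrow f_i(\mathbf x)$, in which each Boolean function $f_i$ has at most $k$ essential variables. Such a program models a genetic network with $n$ genes and maximum in-degree at most $k$. The experimenter knows $n$ and $k$, fixes a list of inputs, and observes the outputs without error. The question is: *how short can the list be if it is to determine every such program?*

Charney, Cohen and Rizk [3] organize the inputs by means of discrete Jacobians. The Jacobian at a state records the effect on the output of changing each variable in turn. They prove that the program is determined by the outputs and Jacobians at a set of states $\Psi$ whenever $\Psi$ is *$(k-1)$-universal*, meaning that its restrictions to any $k-1$ variables include all $2^{k-1}$ patterns. For the least size $\mathfrak M(n,k)$ of such a set they obtain the bound $O(n^{\lfloor (k-1)/2\rfloor})$. Results on covering arrays improve this to $O(k2^k\log n)$.

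The main contribution of this paper is to remove the factor $k$ by giving up universality. Let $\mathfrak J(n,k)$ be the least number of states whose outputs and Jacobians determine every program of in-degree at most $k$. We prove that, for $n\ge k\ge2$,

$$\mathfrak J(n,k)\le \left\lceil 2^{k+2}\ln(2en/k)\right\rceil .$$

The saving comes from the fact that a Jacobian reveals the value of a function at $k+1$ patterns of its $k$ variables. These values can identify an edge of the network even when that edge appears in none of the Jacobian matrices.

The network therefore cannot be read off from the union of the matrices, and a new algorithm is needed. We give one that uses $O(2^k\log n)$ Jacobians and, when $n\ge k^2$, runs in time linear in the size of the data. Its states are drawn at random once. With probability at least $1-n^{-k}$ they serve for all programs simultaneously.

Section 2 describes related work and Section 3 contains the definitions. The bounds on $\mathfrak J(n,k)$ are proved in Section 4. The algorithm appears in Section 5, and Section 6 compares the results with earlier ones. Section 7 treats individually chosen *I-O* pairs. The remaining limitations are discussed in Section 8.

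## 2. RELATED WORK

Universal sets are also called binary covering arrays. For $n$ large compared with $k$, the work of Kleitman and Spencer [10] places $\mathfrak M(n,k)$ between $\Omega(2^k\log n)$ and $O(k2^k\log n)$. Godbole, Skipper and Sunley [8] obtained an upper bound of about $(k-2)2^{k-1}\ln n$ for fixed $k$, and Francetić and Stevens [7] lowered the coefficient. To our knowledge, the order of the upper bound has not been improved.

Arrays that only need to come within a given Hamming distance of each pattern were studied by Colbourn, Kéri, Rivas Soto and Schlage-Puchta [4]. With distance one and patterns of length $k$, this is a necessary condition for our problem. We must also distinguish functions that depend on different sets of variables.

In learning theory a function with at most $k$ essential variables is called a *$k$-junta*. Damaschke [6] characterized the sets of inputs that distinguish all $k$-juntas by the connectivity of certain bipartite graphs. Bshouty and Costa [2] counted the components of these graphs to show that $O(k2^k\log n)$ inputs suffice. Our Proposition 4.1 uses those graphs and that counting argument. The new step shows that a Jacobian merges components at $k$ times the rate they establish for a single input.

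The algorithm of [2] for $O(k2^k\log n)$ inputs takes time $n^{O(k)}$. In time polynomial in $n$ and $2^k$, that paper uses $2^{k+O(\log^2k)}\log n$ inputs deterministically. Its randomized algorithm uses $O(k^2 2^k\log k\log n)$ inputs for a constant probability of failure on each target.

Our algorithms borrow several known devices. Merging variables into buckets and combining the answers over many mergings comes from Damaschke [5] and Abasi, Bshouty and Mazzawi [1]. Section 5 uses Yao's next-bit argument [12] and a count of connected boundaries in the style of Peierls. Section 7 uses the hashing of a Fourier spectrum by a random linear map, as in Gopalan et al. [9].

## 3. FORMAL DESCRIPTION

Throughout, $n\ge k\ge2$, the set of variables is $V=\{1,\dots,n\}$, and $\log$ has base 2. Implied constants are absolute unless they carry a subscript. Running times count operations on words of $O(k+\log n)$ bits.

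We write $x_S$ for the restriction of a state $x$ to $S\subseteq V$, and $x+e_j$ for $x$ with its $j$th bit changed. The *ball* $B(x)$ consists of $x$ and its neighbors $x+e_j$. The union of the balls around the states of $\Psi$ is $B(\Psi)$.

Following Shih and Dong [11], the Jacobian $J(x)$ has a one in position $(i,j)$ exactly when $f_i(x)\ne f_i(x+e_j)$. Knowing the output and the Jacobian at $x$ is the same as knowing the outputs on $B(x)$.

Call $\Psi$ *determining* if any two $k$-juntas that agree on $B(\Psi)$ are equal. The functions $f_i$ can be chosen independently of each other, so $\mathfrak J(n,k)$ is the least size of a determining set. From now on we treat one function $f$ at a time.

**Example.** For $n=k=3$, the balls around $000$ and $111$ cover the cube, so these two states form a determining set. This set is not 2-universal. More generally, for any $n\ge k\ge 2$, the states that avoid one fixed pattern on $k-1$ variables have balls covering the cube.

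Thus the necessity statement in [3, Proposition 7.1] does not hold as written. Its proof shows that universality is needed if every edge is to appear in some Jacobian matrix, which is what the algorithm of [3] requires.

We use two standard facts about the $u$-dimensional cube. It is $u$-connected, and a set of $w\le 2^{u-1}$ points has at least $w$ edges leaving it. For a Boolean function $g$ on the cube, let $\partial g$ be the set of points having a neighbor at which $g$ takes the other value. Components of a set of points are those of the induced subgraph.

**Lemma 3.1.** *Let $g$ be a nonconstant Boolean function on the $u$-dimensional cube.*

(a) *Every component of $\partial g$ has at least $u+1$ points.*

(b) *The less frequent value of $g$ is taken at most $u|\partial g|/2$ times.*

(c) *The set $\partial g$ and the values of $g$ on it determine $g$.*

*Proof.* Suppose $g(a)\ne g(a+e_i)$. For each $j\ne i$, the value of $g$ changes along a second edge of the square $a,\ a+e_i,\ a+e_i+e_j,\ a+e_j$. Hence $a+e_j$ or $a+e_i+e_j$ lies in $\partial g$. These $u-1$ points together with $a$ and $a+e_i$ form a connected set, which proves (a).

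Every edge along which $g$ changes has both ends in $\partial g$. There are therefore at most $u|\partial g|/2$ such edges, and (b) follows. For (c), note that $g$ is constant along a shortest path from any point to $\partial g$. $\square$

## 4. HOW MANY JACOBIANS ARE NEEDED

We begin with the bound that holds for all $n$ and $k$.

**Proposition 4.1.** *For $n\ge k\ge2$ we have $\mathfrak J(n,k)\le\lceil 2^{k+2}\ln(2en/k)\rceil$.*

*Proof.* Let $S,S'\subseteq V$ have size $k$. Put
$$Z=S\cap S',\qquad X=S\setminus Z,\qquad Y=S'\setminus Z,\qquad s=|X|=|Y|,\qquad M=2^s.$$
For each $z\in\{0,1\}^Z$, form a bipartite graph with sides $\{0,1\}^X$ and $\{0,1\}^Y$. It has an edge $(x_X,x_Y)$ for every $x\in B(\Psi)$ with $x_Z=z$.

If all these graphs are connected, then $\Psi$ is determining. Indeed, suppose that $f$ depends only on $S$, that $g$ depends only on $S'$, and that they agree on $B(\Psi)$. In the graph for $z$, label the left vertices by the values of $f$ and the right vertices by those of $g$. Edges join equal labels, so all labels are equal. This holds for every $z$, and so $f=g$.

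Consider one graph, with $t$ components, and add a uniformly random state $\psi$ to $\Psi$. We claim that the expected decrease in $t$ is at least

$$k\,2^{-k-1}(t-1).\tag{1}$$

There are two disjoint ways in which the graph can gain edges.

*Case 1: $\psi_Z$ is at distance one from $z$.* This has probability $(k-s)2^{s-k}$, and the graph receives the uniformly random edge $(\psi_X,\psi_Y)$.

Set aside a largest component. Any other component has $a$ left and $b$ right vertices with $a+b\le M$. The number of left-right pairs with exactly one end in it is $M(a+b)-2ab$. This equals $M$ when $a+b=1$, and otherwise it is at least $M(a+b)/2\ge M$. Hence at least $(t-1)M/2$ of the $M^2$ pairs join different components. The expected decrease in this case is at least $(t-1)/(2M)$.

*Case 2: $\psi_Z=z$.* This has probability $2^{s-k}$. We show that the expected decrease is at least $s(t-1)/(2M)$, and may assume $s\ge1$. The new edges put the left ball $B(\psi_X)$ and the right ball $B(\psi_Y)$ into a single component.

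If the graph had no edges, then $t=2M$ and the decrease is $2s+1$, which is enough. Otherwise the components partition the two sides into $t_L$ and $t_R$ classes, with $t_L+t_R\ge t+1$.

Each left class other than a largest one has at least $2^{s-1}\ge s$ points outside it. By the $s$-connectivity of the cube, at least $s$ of them are adjacent to the class. Counting pairs consisting of a class and an outside point adjacent to it gives

$$\sum_{v\in\{0,1\}^X}\big(\#\{\text{classes meeting }B(v)\}-1\big)\ \ge\ s(t_L-1).$$

The expected decrease is therefore at least $s(t_L-1)/M$, and likewise at least $s(t_R-1)/M$. The average of these two bounds is at least $s(t-1)/(2M)$.

Weighting the two cases by their probabilities gives (1).

Now let $\Phi$ be the sum of $t-1$ over all $(S,S',z)$. When $\Psi$ is empty,
$$\Phi<\binom nk^2 2^{k+1}\le(2en/k)^{2k}.$$
By (1), there is always a state whose addition multiplies $\Phi$ by at most $1-k2^{-k-1}$. After $\lceil 2^{k+2}\ln(2en/k)\rceil$ additions we have $\Phi<1$, so every graph is connected. $\square$

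For fixed $k$ the leading coefficient can be reduced.

**Proposition 4.2.** *Let $k\ge4$ and $\theta=1-(k+1)2^{-k}$. Then*

$$\mathfrak J(n,k)\le\frac{k\log n}{\log(1/\theta)}+O_k(1)\le 2^k\ln n+O_k(1).$$

*Proof.* An *obstruction of type* $0$ is a subcube obtained by fixing $k$ variables. For $1\le s\le k$, an *obstruction of type* $s$ is a set
$$\{x:\ x_Z=z,\ \varphi(x_X)\ne\gamma(x_Y)\},$$
where $Z,X,Y$ are disjoint sets of sizes $k-s,s,s$ and the functions $\varphi,\gamma$ are nonconstant.

The set on which two distinct $k$-juntas differ contains an obstruction. To see this, take $Z,X,Y$ as in the preceding proof and fix a $z$ at which the two restricted functions differ. If either is constant, we obtain an obstruction of type 0. Otherwise we obtain one of type $s$. It thus suffices for $B(\Psi)$ to meet every obstruction.

A random ball misses an obstruction of type 0 with probability $\theta$. We claim that it misses one of type $s\ge1$ with probability at most $\theta^{(k+s-1)/k}$.

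The ball $B(\psi)$ meets such an obstruction if $\psi_Z$ is at distance one from $z$ and $\varphi(\psi_X)\ne\gamma(\psi_Y)$. The latter inequality has probability at least $2\cdot2^{-s}(1-2^{-s})$. The ball also meets it if $\psi_Z=z$ and either $\psi_X\in\partial\varphi$ or $\psi_Y\in\partial\gamma$. Both boundaries have at least $s+1$ points by Lemma 3.1.

For $s=k$, the probability of a miss is therefore at most $\theta^2$, as required. For $s<k$, the probability $p$ of meeting the obstruction satisfies

$$2^kp\ \ge\ 2(k-s)(1-2^{-s})+(s+1)\big(2-(s+1)2^{-s}\big)=k+s+\varepsilon_s,$$

where $\varepsilon_s=(k-s)(1-2^{1-s})+2-(s+1)^22^{-s}$.

We have $\varepsilon_1=0$, $\varepsilon_2\ge3/4$, $\varepsilon_3\ge3/4$, and $\varepsilon_s>1$ for $4\le s<k$. In every case $\varepsilon_s\ge(s-1)/k$, which gives $p\ge\frac{k+s-1}{k}(1-\theta)$. Bernoulli's inequality now proves the claim.

Work with $2n$ variables. There are at most $K(2n)^{k+s}$ obstructions of type $s$, where $K\ge1$ depends only on $k$. Put $\delta=1/(2K(k+1))$ and take $N$ random states, with $N$ least such that $\theta^N\le\delta(2n)^{-k}$.

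The expected number of missed obstructions of each type is at most $2nK\delta$. Some choice of states therefore misses at most $n$ in all. Delete one variable from each missed obstruction, and further variables until $n$ remain. The restricted states form a determining set. $\square$

The next bounds use the pigeonhole argument customary for covering arrays. The second is classical [10] and is included for comparison.

**Proposition 4.3.** *For $n\ge k\ge4$,*

$$\mathfrak J(n,k)\ge\frac{2^{k-4}}{k-3}\log\frac{n-k+4}{3},\qquad \mathfrak M(n,k)\ge2^{k-3}\log(n-k+3).$$

*Proof.* Let $\Psi$ be determining and fix $k-4$ variables. By averaging, there is a pattern $z$ on them such that the number $m$ of states within distance one of $z$ is at most $(k-3)2^{4-k}|\Psi|$.

If $n-k+4>3\cdot2^m$, four of the other variables agree with each other in each of these $m$ states. Extend $z$ by $0011$ on those four. Every state of $\Psi$ is at distance at least two from the resulting pattern, so its indicator function agrees with zero on $B(\Psi)$. This contradiction proves the first bound.

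For a $(k-1)$-universal set, fix a least frequent pattern on $k-3$ variables. On the states showing that pattern, the other $n-k+3$ variables must have pairwise different columns of values. This gives the second bound. $\square$

**Corollary 4.4.** *If $k\to\infty$ and $3k/2\le n\le k^{1+o(1)}$, then $\mathfrak J(n,k)=o(\mathfrak M(n,k))$.*

*Proof.* Proposition 4.1 gives $\mathfrak J=o(2^k\log k)$, and Proposition 4.3 gives $\mathfrak M=\Omega(2^k\log k)$. $\square$

## 5. THE RECONSTRUCTION ALGORITHM

Given a determining set, one can find $f$ by trying all sets of $k$ variables. We now avoid this search at the cost of a constant factor in the bound $O(2^k\log n)$.

**Proposition 5.1.** *For $n\ge k\ge2$ there is a random set $\Psi$ of $O(2^k\log n)$ states, generated in time polynomial in $n$ and $2^k$, with the following property. With probability at least $1-n^{-k}$, a deterministic algorithm recovers every $k$-junta from its values on $B(\Psi)$ in time $O((n+k^2)2^k\log n)$.*

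The algorithm first collects the variables that appear in the Jacobians. Once these are fixed, the remaining function turns out to be constant except at a few points. A missing variable is then found because, on those points, it can be predicted from $O(\log k)$ others.

**The states.** Let $C$ be a sufficiently large absolute constant, and let $\Psi_0$ consist of $\lceil C2^k\log n\rceil$ independent uniform states. If $k<16$, a union bound shows that $\Psi_0$ is $k$-universal with the required probability. Every essential variable then appears in a Jacobian, and the truth table can be read directly. We therefore assume $k\ge16$.

Put
$$\ell=\lceil\log k\rceil^2,\qquad Q=2^\ell,\qquad R=\lceil Ck\log n/\ell\rceil.$$
The set $\Psi$ consists of $\Psi_0$ and $R$ independent *groups*. Each group has a uniformly random map $h$ from $V$ to a set of $Q$ *buckets*. It contains $\lceil2^{k+11}\ell/k\rceil$ states of the form $\psi_j=a_{h(j)}$, with an independent uniform $a\in\{0,1\}^Q$ for each state. Thus $|\Psi|=O(2^k\log n)$.

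**What $\Psi_0$ reveals.** A *frame* is a triple $(S,H,z)$ with $H\subseteq S\subseteq V$, $|S|=k$ and $z\in\{0,1\}^H$. We always write $U=S\setminus H$ and $u=|U|$. There are at most $(3n)^k$ frames.

Call a function $g$ on $\{0,1\}^U$ *thin* if it is nonconstant and $|\partial g|<k/2$. By Lemma 3.1, a thin function has $u<k/2$ and takes its less frequent value at most $k^2/8$ times.

**Lemma 5.2.** *Each frame has at most $k^{O(k)}$ thin functions. With probability at least $1-n^{-k}/2$, the following hold for every frame.*

(a) *If $g$ is nonconstant and not thin, some $\psi\in\Psi_0$ has $\psi_H=z$ and $\psi_U\in\partial g$.*

(b) *If $|H|\ge k/2$ and $\alpha\in\{0,1\}^U$, some $\psi\in\Psi_0$ has $\psi_U=\alpha$ and $\psi_H$ at distance one from $z$.*

*Proof.* For $u\ge1$, let $\mathcal D$ be the family of subsets of $\{0,1\}^U$ with at most $k$ points and at most $k/u+1$ components. Describe each component by a walk around a spanning tree. The starting points take at most $2k$ bits. The steps and separators form a word of length at most $2k$ over $u+1$ letters. Hence $|\mathcal D|\le k^{O(k)}$.

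If $g$ is thin, then $\partial g\in\mathcal D$ by Lemma 3.1(a). By Lemma 3.1(c), there are at most $2^k|\mathcal D|$ thin functions.

If $g$ is nonconstant and not thin, then $\partial g$ contains a member $D$ of $\mathcal D$ of size $\lceil k/2\rceil$. To obtain it, take whole components for as long as possible, followed by a connected part of one more. For (a), it is enough that for each such $D$ some $\psi\in\Psi_0$ has $\psi_H=z$ and $\psi_U\in D$.

Since $k\le n$, parts (a) and (b) amount to $n^{O(k)}$ requirements. A random state meets each with probability at least $k2^{-k-1}$. The probability that some requirement is unmet is at most $n^{O(k)}e^{-Ck(\log n)/2}$, which is small enough for large $C$. $\square$

**The test.** Fix $H$, $z$, a group, and a value $c\in\{0,1\}$. For each state $\psi$ of the group with $\psi_H$ at distance one from $z$, let $\psi'$ be its neighbor with $\psi'_H=z$. The value $f(\psi')$ is part of the data. Keep the vector $a$ underlying $\psi$ if $f(\psi')=c$, and stop if $512k^2\ell$ vectors have been kept.

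Let $a^1,\dots,a^m$ be the vectors kept. For a bucket $b$ and a set $Y$ of at most $2\log k$ other buckets, define

$$I(b,Y)=\max_{\pi:\{0,1\}^Y\to\{0,1\}}\ \sum_{i=1}^m(-1)^{a^i_b+\pi(a^i_Y)}.$$

The maximum is computed by taking the majority value of $a_b$ for each pattern on $Y$. The group *flags* $b$ if, for some $c$ and some $Y$,

$$I(b,Y)^2>2m\big(2^{|Y|}+(|Y|+3)\ell\big).\tag{2}$$

If the essential variables of $f$ lie in $S$, the test depends on $f$ only through the function $g=f_z$ on $\{0,1\}^U$ obtained by setting $x_H=z$.

**Lemma 5.3.** *Fix a frame and a thin function $g$, with essential variables $E_g\subseteq U$. There is a variable $j^*\in U$ such that, for every $j\in V$, a random group satisfies all of the following with probability at least $1-2^{1-\ell/2}$:*

(a) *$h$ is injective on $S\cup\{j\}$;*

(b) *every flagged bucket lies in $h(H\cup E_g)$;*

(c) *$h(j^*)$ is flagged.*

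*Proof.* Since $\ell\ge4\log k$, part (a) fails with probability at most $k^2/Q\le2^{-\ell/2}$.

For (b), fix $h$, $c$, a bucket $b\notin h(H\cup E_g)$, and $Y$. Condition on all coordinates other than $b$ of all the vectors of the group. This determines which vectors are kept, while their bits $a_b$ remain independent and uniform. By Hoeffding's inequality and a union bound over the $2^{2^{|Y|}}$ functions $\pi$, inequality (2) has probability at most $e^{-(|Y|+3)\ell}$. So (b) fails with probability at most

$$2\sum_{i\ge0}Q^{i+1}e^{-(i+3)\ell}\le e^{-2\ell}.$$

For (c), let $c$ be a least frequent value of $g$. Put $w=|g^{-1}(c)|$ and $y=\lceil\log w\rceil+1$. Then
$$y\le u,\qquad y\le2\log k,\qquad 2w\le2^y<4w.$$

Let $\xi$ be uniform on $g^{-1}(c)$, and let $\xi_1,\dots,\xi_y$ be its first $y$ coordinates. They take at most half of the $2^y$ patterns, so their distribution is at total variation distance at least $1/2$ from uniform. Replace these coordinates by independent uniform bits one at a time, starting with the last. One replacement, say that of $\xi_i$, changes the distribution by at least $1/(2y)$. This means that

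$$\sum_{\zeta\in\{0,1\}^{i-1}}\big|\Pr[\xi_{<i}=\zeta,\ \xi_i=0]-\Pr[\xi_{<i}=\zeta,\ \xi_i=1]\big|\ge\frac1y.$$

Consequently some function $\pi$ satisfies $\mathbb E(-1)^{\xi_i+\pi(\xi_{<i})}\ge1/y$. Let $j^*$ be the $i$th variable of $U$. It depends only on $g$.

Now fix an $h$ that is injective on $S$, and let $Y$ consist of the buckets of the first $i-1$ variables of $U$. Each state of the group qualifies to be kept for the value $c$ with probability $|H|w2^{-k}\ge kw2^{-k-1}$. The expected number that qualify is at least $1024w\ell$. By Chernoff's bound, $m\ge512w\ell$ except with probability $e^{-128\ell}$.

Using $y^2\le4\ell$ and $y^2(y+2)\le6\cdot2^y$, we then have

$$8y^2\big(2^{y-1}+(y+2)\ell\big)\le64w\ell+192w\ell<m.\tag{3}$$

Given which states are kept, their restrictions to $U$ are independent copies of $\xi$. Hoeffding's inequality gives $I(h(j^*),Y)\ge m/(2y)$, except with probability $e^{-m/(8y^2)}\le e^{-3\ell}$. Since $|Y|\le y-1$, this inequality and (3) imply (2).

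The failure probabilities add up to at most $2^{1-\ell/2}$. $\square$

**Algorithm 1**

1. Let $H$ be the set of variables $j$ with $f(\psi)\ne f(\psi+e_j)$ for some $\psi\in\Psi_0$.
2. Among the states $\psi+e_i$ with $\psi\in\Psi_0$ and $i\in H$, look for two that have the same pattern $z$ on $H$ and different values of $f$. If there are none, go to step 4.
3. Run the test for $(H,z)$ in every group. Add to $H$ a variable outside $H$ whose bucket is flagged in more than half of the groups. Return to step 2.
4. Choose a set $S'\supseteq H$ of size $k$. Read the truth table on $H$ from the states $\psi+e_i$ with $\psi\in\Psi_0$ and $i\in S'$.

*Proof of Proposition 5.1.* Fix a frame, a thin $g$ and a variable $j$. Since $\ell\ge16$, the probability that at least half of the groups violate the conclusion of Lemma 5.3 is at most

$$2^R\big(2^{1-\ell/2}\big)^{R/2}\le2^{-R\ell/8}\le n^{-Ck/8}.$$

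By Lemma 5.2 there are $n^{O(k)}$ such choices. Thus, with probability at least $1-n^{-k}$, the conclusions of Lemma 5.2 hold and, for every choice, more than half of the groups satisfy Lemma 5.3. Assume this event, which does not involve $f$.

Let $f$ have essential variables $E$, and fix $S\supseteq E$ of size $k$. After step 1 we have $H\subseteq E$. We show that as long as $H\ne E$, steps 2 and 3 add an element of $E$.

Every nonconstant restriction $f_z$ is thin. Otherwise Lemma 5.2(a) would give a state of $\Psi_0$ at which $f$ is sensitive to a variable of $U$, and step 1 would have put that variable in $H$.

If $H\ne E$, some $f_z$ is nonconstant, hence thin, and so $|H|>k/2$. By Lemma 5.2(b), step 2 then finds a pattern $z$. For this pattern $g=f_z$ is nonconstant and therefore thin.

The variable $j^*$ is flagged in more than half of the groups, so step 3 has a candidate. Conversely, let $j\notin H$ be any candidate. Some group both flags $h(j)$ and satisfies Lemma 5.3 for $j$. Parts (a) and (b) of that lemma give $j\in E_g\subseteq E$.

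After at most $k$ rounds, $H=E$ and step 2 finds nothing. Lemma 5.2(b), applied to the frames $(S',S',z)$, shows that step 4 sees every pattern.

Step 1 takes time $O(n|\Psi|)$. In each round, step 2 and the selection of the vectors take time $O(k|\Psi|)$, using a table indexed by patterns. The tests and votes take time $2^{O(\log^3k)}+O(n)$ per group and round. Step 4 takes time $O(k|\Psi|)$. The total is $O((n+k^2)2^k\log n)$. $\square$

## 6. RESULTS

Table 1 compares upper bounds on the number of Jacobians for fixed $k$ and large $n$. The first row of bounds uses universal sets, with the values for strength $k-1$ in [7, Table 1]. As $k$ grows, the coefficient in Proposition 4.2 is smaller than that of [8] by a factor asymptotic to $k/2$.

| $k$ | 4 | 5 | 6 | 7 |
|---|---|---|---|---|
| Universal sets [3, 7] | 7.56 | 27.32 | 79.74 | 209.13 |
| Proposition 4.2 | 7.40 | 16.70 | 35.91 | 75.19 |

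TABLE 1. Coefficient of $\log n$ in the number of Jacobians

For a whole network, the algorithm of [3] applied to a universal set of size $O(k2^k\log n)$ takes time $O(n^2k2^k\log n)$. When $n\ge k^2$, Algorithm 1 takes time $O(n^22^k\log n)$. Both the bound on the number of Jacobians and the bound on the time thus improve by a factor of order $k$.

In the range of Corollary 4.4, no choice of universal set can match the number of Jacobians obtained here.

## 7. EXTENSION TO INDIVIDUALLY CHOSEN *I-O* PAIRS

A Jacobian costs $n+1$ *I-O* pairs. If pairs are chosen and counted individually, the best known bound is the $O(k2^k\log n)$ of [2], with reconstruction time $n^{O(k)}$. We show that a random set of this size permits fast reconstruction of all programs.

**Proposition 7.1.** *For $n\ge k\ge2$ there is a random set of $O(k2^k\log n)$ inputs, generated in time polynomial in $n$ and $2^k$, with the following property. With probability at least $1-n^{-k}$, a deterministic algorithm recovers every $k$-junta from its values on these inputs in time $O(k^2(2^k+n)\log n)$.*

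*Proof.* Write $(-1)^{f(x)}=\sum_Tc_T(-1)^{\langle T,x\rangle}$, with $T$ ranging over $\mathbb F_2^n$. Let $W$ be the span of the $T$ with $c_T\ne0$, and put $r=\dim W$ and $t=k-r$. The union of the supports of the vectors of $W$ is the set $E$ of essential variables. A reduced echelon basis of $W$ consists of vectors of weight at most $t+1$, and their supports cover $E$.

*The inputs.* Put $q=16k^4$ and $t_0=\lceil\log(kq)\rceil$. A group now consists of a uniformly random map $h:V\to\{1,\dots,q\}$ and several independent *blocks*. A block of dimension $d$ is given by a uniformly random linear map $\lambda:\mathbb F_2^q\to\mathbb F_2^d$. Its inputs are the states
$$x(v)_i=\langle\lambda(e_{h(i)}),v\rangle,\qquad v\in\mathbb F_2^d.$$

We take two families of independent groups, with $C$ a large constant:

- Family A has $\lceil Ck\log n/\log q\rceil$ groups, each with $\lceil3\log q\rceil$ blocks of dimension $k+2$. It is used when $t<t_0$.
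- Family B has $\lceil Ck^2\log n\rceil$ groups, each with $2q$ blocks of dimension $k-t_0+2$. It is used when $t\ge t_0$, and is omitted if $k<t_0$.

We add $\lceil Ck2^k\log n\rceil$ uniform states, which form a $k$-universal set with probability at least $1-n^{-k}/2$. There are $O(k2^k\log n)$ inputs in all.

*One block.* Extend $h$ linearly by $e_i\mapsto e_{h(i)}$, so that $\langle T,x(v)\rangle=\langle\lambda h(T),v\rangle$. From the outputs we can compute the span $W_\lambda$ of the Fourier support of $v\mapsto(-1)^{f(x(v))}$. It is contained in $\lambda h(W)$, with equality when $\lambda h$ is injective on $W$. Call the block *faithful* in that case. A block is faithful exactly when $\dim W_\lambda=r$.

*One group.* A vector $T\in\mathbb F_2^q$ *survives* if $\lambda(T)\in W_\lambda$ for every faithful block of the group. In family A we consider only vectors of weight at most $t+1$, and in family B all vectors. The group flags the buckets in the supports of its survivors.

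Given $j\in V$, call the group *good* if $h$ is injective on $E\cup\{j\}$, some block is faithful, and every survivor lies in $h(W)$. A good group flags exactly $h(E)$. Whether a group is good depends on $f$ only through $W$.

Injectivity fails with probability at most $k^2/q=q^{-1/2}/4$. Suppose it holds. A block is then unfaithful with probability at most $2^{r-d}$. For $T\notin h(W)$, the event $\lambda(T)\in\lambda h(W)$ also has probability at most $2^{r-d}$. So a block fails to eliminate $T$ with probability at most $2^{r-d+1}$.

In family A this bound is $2^{-t-1}$, and there are at most $q^{t+1}$ nonzero vectors to consider. A false survivor exists with probability at most $q^{-2}$, and all blocks are unfaithful with probability at most $q^{-3}$. In family B, with $t\ge t_0$, the corresponding probabilities are at most $2^{-q}$ and $2^{-2q}$. In either case the group fails to be good with probability at most $q^{-1/2}/2$.

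*All functions.* Among $G$ groups, at least half fail to be good with probability at most $(2q^{-1/2})^{G/2}\le q^{-G/8}$.

When $t<t_0$, the space $W$ has codimension less than $t_0$ in $\mathbb F_2^E$. There are then at most $n^{O(k)}2^{kt_0}=n^{O(k)}$ pairs $(W,j)$. In general there are at most $n^{O(k)}2^{k^2}$ pairs. For large $C$, with probability at least $1-n^{-k}/2$, more than half of the groups in the appropriate family are good for every pair.

*Reconstruction.* The algorithm finds $r$ as the largest value of $\dim W_\lambda$ over all blocks. This identifies the faithful blocks and the family to use. The set $E$ consists of the variables whose buckets are flagged in more than half of that family's groups. The truth table is read from the universal set.

The fast Fourier transforms, the spans and the truth table take time $O(k^22^k\log n)$. The flagged buckets are found in time $2^{O(\log^2k)}$ per group, by enumeration in family A and Gaussian elimination in family B. Counting the votes takes time $O(nk^2\log n)$. $\square$

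## 8. FINAL REMARKS

We have shown that $O(2^k\log n)$ Jacobians determine every program of in-degree at most $k$, and that a suitable set of this size allows efficient synthesis. For $n$ large compared with $k$, a factor of order $k$ still separates this bound from the lower bound in Proposition 4.3.

Our results do not lower the order of $\mathfrak M(n,k)$ itself, nor that of the number of individually chosen *I-O* pairs. The improvement in Section 7 concerns the reconstruction time.

The sets in Sections 5 and 7 are drawn at random. We do not know how to construct or certify them deterministically in time polynomial in $n$ and $2^k$. The constants in those sections have not been optimized and would need to be reduced for laboratory use. As in [3], an upper bound on the in-degree must be known beforehand.
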